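\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Mixing time of the Rosenthal walk on $SO(N)$\\ with frozen planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rosenthal walk on $SO(N)$ multiplies rotations in independent uniformly random planes. We freeze the planes, so that only the angles remain random. To every fixed angle law we attach a dimension $s\in[0,1]$, equal to the Hausdorff dimension for exact dimensional laws. If $s>0$, then with high probability as $N\to\infty$ the frozen walk has cutoff at $\binom N2/s$ steps, in both total variation and separation. If $s=0$ it never mixes. For uniform angles the expected total variation distance falls from $1$ to at most $e^{-cN}$ at step $\binom N2$, and $O(N\log N)$ steps later every rotation is reachable with high probability. For angles with iid digits of unequal positive weights, the distance just past the threshold is an explicit power of $N$. The proofs read the Fourier coefficients of the character ratio, which count branching paths, as the weights of an energy integral.
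\end{abstract}

Let $O_1,O_2,\ldots$ be independent samples from the Haar measure $U$ on $SO(N)$, and let $R(1,2;\theta)$ be the rotation by $\theta\in\T=\R/2\pi\Z$ in the first coordinate plane. Put
\begin{align*}
R_i(\theta)=O_iR(1,2;\theta)O_i^{-1},\qquad F_t(\theta_1,\ldots,\theta_t)=R_1(\theta_1)\cdots R_t(\theta_t).
\end{align*}
When the angles are iid with law $\xi$, this is the generalized Rosenthal walk \cite{Rosenthal,Jiang}. Its analysis in \cite{Jiang} conditions on the range of the angles and draws its randomness from the planes. We ask the opposite question: if the planes are known, how long do the angles alone take to mix the walk?

So let $\nu_t$ be the image of the product measure $\xi^t$ under $F_t$, and put
\begin{align*}
\tv(t)=\sup_A|\nu_t(A)-U(A)|,\qquad \sep(t)=\min\{\epsilon\ge0:\nu_t\ge(1-\epsilon)U\}.
\end{align*}
Both are non-increasing in $t$, and $\tv\le\sep$. They are functions of the planes, and $\PP$, $\E$ will always refer to the planes. We write $D=\binom N2$ and $n=\lfloor N/2\rfloor$.

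The answer depends on the fine structure of $\xi$. Fix an integer $b\ge2$. A \emph{cube of level $\ell$} is a product of arcs $[2\pi jb^{-\ell},2\pi(j+1)b^{-\ell})$, and $Q_\ell(\theta)$ is the one containing $\theta$. For $\theta\in\T^k$ define
\begin{align*}
\Delta_k(\theta)=\liminf_{\ell\to\infty}\frac{-\log_b\xi^k(Q_\ell(\theta))}{\ell},\qquad s=\sup_{k\ge1}\frac1k\int\Delta_k\,d\xi^k .
\end{align*}
By Borel--Cantelli, $\Delta_k\le k$ almost everywhere, so $s\le1$. The $\Delta_k$ are superadditive, so $\Delta_k/k\to s$ almost surely by Kingman's theorem. If $\xi$ is exact dimensional, meaning that $\Delta_1$ is almost everywhere a true limit and constant, then $s$ is the Hausdorff dimension of $\xi$.

\begin{theorem}\label{main}
Fix any probability measure $\xi$ on $\T$. If $s=0$, then $\tv(t)=1$ for all $t$ and all planes. If $s>0$, then for each fixed $\epsilon\in(0,1)$, as $N\to\infty$,
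\begin{align*}
\tv(\lfloor(1-\epsilon)D/s\rfloor)&\to1\quad\text{uniformly over the planes},\\
\sep(\lceil(1+\epsilon)D/s\rceil)&\to0\quad\text{in probability}.
\end{align*}
\end{theorem}

For self-similar angles the transition can be resolved step by step. Throughout, $c,C>0$ are constants that may change from line to line. They depend only on $\xi$, $b$ and, where it appears, a fixed constant $K$. We take $N$ large in terms of these.

\begin{theorem}\label{digits}
Let the base $b$ digits of $\theta/2\pi$ be iid with a fixed law $q$ that is not a point mass. Let $h$ and $v$ be the mean and variance of $-\log q(a)$ for $a\sim q$. Then $s=h/\log b$, and $\tv(t)=1$ for $t<D/s$. Moreover:
\begin{enumerate}[(a)]
\item If $\xi$ is uniform on $\T$, then $\E\tv(D)\le e^{-cN}$.
\item If $v=0$, then $\E\tv(t)\le e^{-cN}$ for $t\ge D/s+N^{-D/5}$.
\item If $v>0$ and the integer $t=D/s+u$ satisfies $1/\log N\le u\le K$, then
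\begin{align*}
\tv(t)=N^{-(sh/v+o(1))u}\quad\text{in probability.}
\end{align*}
\item For $t\ge D/s+CN\log N$ we have $\sep(t)\to0$ in probability. In particular, with probability tending to $1$, $F_t$ maps $(\supp\xi)^t$ onto $SO(N)$.
\end{enumerate}
\end{theorem}

For instance, with the middle-thirds Cantor measure the walk mixes exactly at step $t=\lceil D\log_23\rceil$, because $2^t\ge3^D+1$ forces $t-D/s\ge3^{-D}$. Part (d) says that a typical list of $D+O(N\log N)$ planes provides Euler angles for \emph{every} rotation, whereas no list of fewer than $D$ planes does.

We begin with the representation theory. The irreducible representations $\rho_\lambda$ of $SO(N)$ are indexed by integer vectors $\lambda_1\ge\cdots\ge\lambda_{n-1}\ge|\lambda_n|$, with $\lambda_n\ge0$ for odd $N$ \cite{Goodman}. Write $d_\lambda$ for the dimension and $|\lambda|=\sum_i|\lambda_i|$. Restriction to $SO(2)$ expands the character ratio as
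\begin{align*}
r_\lambda(\theta)=d_\lambda^{-1}\Tr\rho_\lambda(R(1,2;\theta))=\sum_{j\in\Z}p_\lambda(j)e^{ij\theta},
\end{align*}
where $p_\lambda$ is a probability distribution. For a finite measure $\nu$ on $SO(N)$ let $\hat\nu(\lambda)=\int\rho_\lambda\,d\nu$, and let $\nu^\lambda(g)=d_\lambda\Tr\hat\nu(\lambda)\rho_\lambda(g)^*$ be the corresponding term of its Fourier series. Then
\begin{align*}
\|\nu^\lambda\|_2^2=d_\lambda\Tr\hat\nu(\lambda)\hat\nu(\lambda)^*,\qquad\|\nu^\lambda\|_\infty\le d_\lambda\|\nu^\lambda\|_2 .
\end{align*}
Freezing the planes destroys conjugation invariance, but second moments recover it.

\begin{lemma}\label{two}
For fixed $\theta,\phi\in\T^t$, the matrix $F_t(\theta)F_t(\phi)^{-1}$ has the law of $F_t(\theta-\phi)$. If $\eta$ is a deterministic finite measure on $\T^t$ and $\nu$ is its image under $F_t$, then $\E\,\hat\nu(\lambda)\hat\nu(\lambda)^*=\cE_\lambda(\eta)I$, where
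\begin{align*}
\cE_\lambda(\eta)=\iint\prod_{i=1}^tr_\lambda(\theta_i-\phi_i)\,d\eta(\theta)\,d\eta(\phi)=\sum_{k\in\Z^t}|\hat\eta(k)|^2\prod_{i=1}^tp_\lambda(k_i).
\end{align*}
In particular $\E\|\nu^\lambda\|_2^2=d_\lambda^2\cE_\lambda(\eta)$.
\end{lemma}
\begin{proof}
By Schur's lemma, $\E\rho_\lambda(R_j(x))=r_\lambda(x)I$. If $Z$ is independent of $O_j$ and $\E\rho_\lambda(Z)$ is scalar, it follows that
\begin{align*}
\E\rho_\lambda\big(R_j(\theta_j)ZR_j(-\phi_j)\big)=r_\lambda(\theta_j-\phi_j)\,\E\rho_\lambda(Z).
\end{align*}
Applying this for $j=t,t-1,\ldots,1$ shows that both matrices have Fourier transform $\prod_ir_\lambda(\theta_i-\phi_i)I$. Now integrate against $\eta\otimes\eta$.
\end{proof}

Following Jiang \cite{Jiang}, we study $p_\lambda$ through the branching rules. A \emph{cascade} is a sequence $\lambda=\mu^N,\mu^{N-1},\ldots,\mu^2$ with $\mu^k\in\Z^{\lfloor k/2\rfloor}$, in which only the entries $\mu^{2k}_k$ may be negative, and
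\begin{align*}
|\mu^k_i|\ge|\mu^{k-1}_i|\ge|\mu^k_{i+1}|,
\end{align*}
each inequality being imposed when both entries exist. Then $d_\lambda p_\lambda(j)$ is the number of cascades ending at $\mu^2=j$. Stopping at $SO(3)$ exhibits $p_\lambda$ as a mixture of the uniform distributions on $\{-k,\ldots,k\}$, so it is symmetric and unimodal. The term $k=0$ has weight at most $p_\lambda(0)$. Also $|\sum_{|j|\le k}e^{ij\theta}|$ is at most $1/|\sin(\theta/2)|$ and, pairing consecutive terms, at most $1+2k|\cos(\theta/2)|$. Hence for $0<|\theta|\le\pi$,
\begin{align}\label{rb}
|r_\lambda(\theta)|\le\frac{\pi p_\lambda(0)}{|\theta|},\qquad|r_\lambda(\theta)|\le1-\frac{1-p_\lambda(0)}3\sin^2\frac\theta2 .
\end{align}
Let $\Omega_\lambda=\sum_i\lambda_i(\lambda_i+N-2i)$ be the Casimir eigenvalue.

\begin{lemma}\label{pzero}
We have $p_\lambda(0)\le(1+2\Omega_\lambda/D)^{-1/2}$. Consequently, for $m=|\lambda|\ge1$,
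\begin{align*}
p_\lambda(0)\le N^{3/2}/m,\qquad 1-p_\lambda(0)\ge\tfrac13\min(1,m/N).
\end{align*}
\end{lemma}
\begin{proof}
We first show that $p=p_\lambda$ is log-concave. Log-concavity of branching multiplicities goes back to Okounkov \cite{Okounkov}, and the argument below is a known one for order-preserving maps, cf.\ \cite{ChanPak}.

For $j\ge0$ let $g_j(x)$ be the number of cascades ending at $j$ whose array of absolute values is $x$. It vanishes unless $x$ is nonnegative and interlacing, with top row $(|\lambda_i|)_i$ and bottom entry $j$. In that case it is $2^a$, where $a$ is the number of nonzero entries $x^{2k}_k$ with $4\le2k<N$. We claim that for $j\ge1$, with entrywise operations,
\begin{align*}
g_{j-1}(x)\,g_{j+1}(y)\le g_j\big(x\vee(y-1)\big)\,g_j\big((x+1)\wedge y\big).
\end{align*}
Suppose the left side is nonzero. Shifts, maxima and minima preserve interlacing, and both new arrays are nonnegative with the correct top and bottom rows. At each position the two entries are either permuted or replaced by two positive numbers. This proves the claim.

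The four functions theorem \cite{AD} says that for nonnegative functions on a finite distributive lattice, $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$ implies $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Applied on a large box to $g_{j-1}(\cdot-1)$, $g_{j+1}$, $g_j(\cdot-1)$ and $g_j$, it gives $p(j-1)p(j+1)\le p(j)^2$.

Next, as in \cite{BMM}, we compare $p$ with the distribution $\bar p(j)=p(0)z^{|j|}$, where $z=(1-p(0))/(1+p(0))$. We may assume $\lambda\ne0$, so that $z>0$. By log-concavity, $\{j\ge0:p(j)\ge\bar p(j)\}$ is an interval $\{0,\ldots,j_0\}$. Thus $\sum_j(j^2-j_0^2)(p(j)-\bar p(j))\le0$, that is,
\begin{align*}
\sum_jj^2p(j)\le\frac{2z}{(1-z)^2}=\frac{p(0)^{-2}-1}2 .
\end{align*}
The left side is $\Omega_\lambda/D$, since the Casimir operator is minus the sum of the squares of $D$ conjugates of the generator of $SO(2)$. This is the first assertion.

Finally $\sum\lambda_i^2\ge\max(m,2m^2/N)$, and $\sum\lambda_i(N-2i)\ge m(N-n-1)$ by Chebyshev's sum inequality. So
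\begin{align}\label{cas}
\Omega_\lambda\ge\max(mN/2,\;2m^2/N).
\end{align}
Hence $2\Omega_\lambda/D\ge\max(2m/N,8m^2/N^3)$, which gives the other two bounds.
\end{proof}

Cascades also control the dimensions.

\begin{lemma}\label{count}
The sum $\sum_{|\lambda|\le m}d_\lambda^2$ is at most $(2e(1+2m/D))^D$. For integers $1\le m\le D/2$ it is also at most $(2eD/m)^{2m}$.
\end{lemma}
\begin{proof}
Encode a cascade by the increments $\mu^k_i-|\mu^{k-1}_i|$, reading missing entries as $0$. These determine the rows from the bottom up, and their absolute values add up to $|\lambda|$. A pair of cascades with a common top row is determined by all increments of the first, together with the increments of the second with $k<N$. These are $\sum_{k=2}^N(\lfloor k/2\rfloor+\lfloor(k-1)/2\rfloor)=D$ integers. So for integer $m$ our sum is at most the number of points of $\Z^D$ with $\ell^1$ norm at most $2m$, which is at most $2^{\min(2m,D)}\binom{2m+D}{D}$. Now use $\binom ak\le(ea/k)^k$.
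\end{proof}

\section{Upper bound on the mixing time of the frozen walk}

When the planes are averaged out, the mixing time is of order $N\log N$. Rosenthal \cite{Rosenthal} proved this for $\theta=\pi$. After Jiang's bound $O(N^3)$ for uniform angles \cite{Jiang}, Hough and Jiang \cite{HJ} proved cutoff for every $\xi\ne\delta_0$ and odd $N$, at a time that depends on $\xi$ only through $\int\cos\theta\,d\xi$. Cutoff for general conjugacy classes is in \cite{AGKL}. By convexity, these results bound the frozen mixing time only from below. For Kac's walk, which uses random coordinate planes and uniform angles, Pillai and Smith \cite{PS} obtained $O(N^2\log N)$. The preprints \cite{Liu,Jiang26} give $O(N^2)$, without a constant or a cutoff.

Our problem is closer to Marstrand's projection theorem. There the energy method gives absolute continuity above the dimension of the target, and interior points above twice that dimension \cite{Mattila,PeresSchlag}. We need the density to be close to $1$, and we need the whole group to be covered without losing the factor of two. The analogous results for finite groups are the theorem of Erd\H os and R\'enyi on random subproducts \cite{ER} and the entropic cutoff for random Cayley graphs \cite{HOT}.

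Both our theorems come from a comparison with two quantities that involve only $\xi$:
\begin{align*}
\Pi_t^-&=\xi^t\Big\{\theta:\ \xi^t(Q_\ell(\theta))>\big(b^{-\ell}\sqrt N\log N\big)^D\text{ for some }\ell\ge1\Big\},\\
\Pi_t^+&=\xi^t\Big\{\theta:\ \xi^t(Q_\ell(\theta))>\ell^{-2}\big(b^{-\ell}\sqrt N/\log N\big)^D\text{ for some }\ell\ge1\Big\}.
\end{align*}
Roughly, $F_t$ sends a cube of level $\ell$ into a ball of Haar measure $(b^{-\ell}\sqrt N)^D$. The next theorem says that cubes heavier than their balls are the only obstruction to mixing.

\begin{theorem}\label{compare}
Fix $\xi$, not a point mass, and let $D\le t\le KD$. Then
\begin{enumerate}[(i)]
\item $\E(\tv(t)-\Pi_t^+)_+\le e^{-cN}$;
\item $\E(\Pi_t^--\tv(t))_+\le e^{-c(\log N)^{3/2}}$;
\item if $s>0$, then $\E(\sep(t+T)-\Pi_t^+)_+\le e^{-cN}$ for $T\ge CN\log N$.
\end{enumerate}
\end{theorem}

We prove (i) here, and (ii) and (iii) in the next two sections. We start with an estimate of large sieve type.

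\begin{lemma}\label{sieve}
If $\eta$ is a measure on $\T^t$ of mass at most $1$ and $b^\ell p_\lambda(0)\le1$, then $\cE_\lambda(\eta)\le24^t\max_Q\eta(Q)$, where $Q$ ranges over the cubes of level $\ell$.
\end{lemma}
\begin{proof}
Put $L=b^\ell$. The Fej\'er kernel $\Phi(x)=\sum_k(1-|k|/L)_+e^{ikx}$ satisfies $0\le\Phi(x)\le\min(L,\pi^2/(Lx^2))$ for $|x|\le\pi$. Consider the symmetric matrix, indexed by pairs of arcs of level $\ell$, whose entry is the supremum of $\Phi(x-y)$ over the pair. Its row sums are at most $3L+2\sum_{j\ge1}L/(4j^2)\le4L$, so its $t$-th tensor power has norm at most $(4L)^t$.

Any $L$ consecutive integers have weights at least $1/2$ under a translate of the Fej\'er weights. So for a product $\mathcal B$ of $t$ such intervals,
\begin{align*}
\sum_{k\in\mathcal B}|\hat\eta(k)|^2\le2^t\iint\prod_i\Phi(\theta_i-\phi_i)\,d\eta\,d\eta\le(8L)^t\sum_Q\eta(Q)^2\le(8L)^t\max_Q\eta(Q).
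\end{align*}
Tile $\Z$ by the intervals $[jL,(j+1)L)$. By unimodality, the maxima of $p_\lambda$ over the tiles add up to at most $2p_\lambda(0)+1/L\le3/L$. Summing over products of tiles gives the result.
\end{proof}

Now let $t\ge D$, let $0\le\eta\le\xi^t$ be deterministic, and let $\nu$ be the image of $\eta$ under $F_t$. Put $\kappa=\iint\sin^2\frac{x-y}2\,d\xi(x)\,d\xi(y)>0$, and fix $\delta\in(0,1/2]$ with $2\delta\log(2e/\delta)\le\kappa/36$.

\begin{itemize}
\item Regime 1: $1\le m=|\lambda|\le\delta D$. By \eqref{rb} and Lemma \ref{pzero},
\begin{align*}
\cE_\lambda(\eta)\le\Big(\iint|r_\lambda(x-y)|\,d\xi\,d\xi\Big)^t\le e^{-\kappa D\min(1,m/N)/9}.
\end{align*}
Since $\E\|\nu^\lambda\|_\infty\le d_\lambda^2\cE_\lambda(\eta)^{1/2}$, Lemma \ref{count} gives
\begin{align}\label{low}
\sum_{1\le|\lambda|\le\delta D}\E\|\nu^\lambda\|_\infty\le\sum_{m=1}^N\Big((2eD)^2e^{-\kappa(N-1)/36}\Big)^m+De^{-\kappa D/36}\le e^{-cN}.
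\end{align}

\item Regime 2: $|\lambda|>\delta D$. Let $\Lambda_\ell$ be the set of such $\lambda$ with $b^\ell\le|\lambda|N^{-3/2}<b^{\ell+1}$. For large $N$, only $\ell\ge1$ occurs. If $\Lambda_\ell$ is nonempty, then $b^{\ell+1}N^{3/2}>\delta D$, so Lemma \ref{count} gives $\sum_{\Lambda_\ell}d_\lambda^2\le(Cb^\ell/\sqrt N)^D$. By Lemma \ref{pzero}, $b^\ell p_\lambda(0)\le1$ on $\Lambda_\ell$. Therefore Lemma \ref{sieve} gives
\begin{align}\label{high}
\sum_{\lambda\in\Lambda_\ell}\E\|\nu^\lambda\|_2^2\le C^t\big(b^\ell/\sqrt N\big)^D\max_{Q\text{ of level }\ell}\eta(Q).
\end{align}
\end{itemize}

\begin{proof}[Proof of Theorem \ref{compare}(i)]
Take $\eta$ to be $\xi^t$ restricted to the complement of the event defining $\Pi_t^+$. Every cube of level $\ell$ then has $\eta(Q)\le\ell^{-2}(b^{-\ell}\sqrt N/\log N)^D$. Let $g_1$ and $g_2$ be the sums of $\nu^\lambda$ over the two regimes. As $t\le KD$,
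\begin{align}\label{gg}
\E\|g_1\|_\infty\le e^{-cN},\qquad\E\|g_2\|_2^2\le2C^t(\log N)^{-D}\le(\log N)^{-3D/4}.
\end{align}
So almost surely $\nu$ has an $L^2$ density, and
\begin{align}\label{minor}
\nu_t\ge\nu=(1-\Pi_t^++g_1+g_2)\,U .
\end{align}
Hence $\tv(t)\le\Pi_t^++\|g_1\|_\infty+\|g_2\|_2$.
\end{proof}

\section{Lower bound on the mixing time of the frozen walk}

Give $SO(N)$ the bi-invariant Riemannian metric coming from $\langle A,B\rangle=\frac12\Tr A^TB$. If $g$ has rotation angles $\phi_j\in[0,\pi]$, then $\dist(g,I)^2=\sum\phi_j^2$, so
\begin{align}\label{dist}
\tfrac12\|g-I\|_{\rm HS}^2=\Tr(I-g)\le\dist(g,I)^2\le\tfrac{\pi^2}4\Tr(I-g).
\end{align}
The Haar measure $V(x)$ of a ball of radius $x$ satisfies
\begin{align}\label{ball}
V(x)\le(Cx/\sqrt N)^D\quad(x>0),\qquad V(x)\ge(x/N)^{N^2}\quad(0<x\le1).
\end{align}
The second bound follows by packing in $\R^{N^2}$. For the first, a uniform point $X$ of a unit $k$-sphere lies within distance $z$ of a given point $y$ with probability at most $(Cz)^k$. Hence the mean of $e^{-\beta|X-y|^2}$ is at most $(C\sqrt{k/\beta})^k$. Exposing the columns of $g$ one at a time gives $\int e^{-\beta\|g-I\|_{\rm HS}^2}dU\le(C\sqrt{N/\beta})^D$. Now apply Markov's inequality with $\beta=D/x^2$.

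\begin{lemma}\label{singular}
For every $t$ and every choice of planes, $\tv(t)\ge\xi^t\{\Delta_t<D\}$.
\end{lemma}
\begin{proof}
For each $A>0$, the set $\{\Delta_t<D\}$ is covered by the maximal cubes $Q$ with $\xi^t(Q)>Ab^{-\ell(Q)D}$, where $\ell(Q)$ is the level. These are disjoint, so $\sum_Qb^{-\ell(Q)D}\le1/A$. Since $F_t$ is Lipschitz, the union of their images has Haar measure $O_{N,t}(1/A)$. Let $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}(ii)]
The event defining $\Pi_t^-$ is a disjoint union of maximal cubes $Q$ with $\xi^t(Q)>(b^{-\ell(Q)}\sqrt N\log N)^D$. Fix one, with centre $z$. Put $y=\pi\sqrt t\,b^{-\ell(Q)}$, and let $B_Q$ be the ball of radius $y(\log N)^{3/4}$ around $F_t(z)$. By \eqref{ball} and $t\le KD$,
\begin{align*}
U(B_Q)\le\big(C(\log N)^{-1/4}\big)^D\xi^t(Q).
\end{align*}
So $A=\bigcup_QB_Q$ has Haar measure at most $e^{-D}$.

For $\theta\in Q$ put $\phi=\theta-z$, so that $|\phi|\le y$. By Lemma \ref{two}, $\dist(F_t(\theta),F_t(z))$ has the law of $X=\dist(F_t(\phi),I)$. We have
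\begin{align*}
\E\Tr(I-F_t(\phi))=N-N\prod_i\Big(1-\frac4N\sin^2\frac{\phi_i}2\Big)\le y^2,
\end{align*}
so $\E X\le\pi y/2$ by \eqref{dist}. Changing $O_i$ changes $X$ by at most $2|\phi_i|$. The bounded differences inequality therefore gives $\PP(X>\E X+ay)\le e^{-a^2/2}$, whence $\PP(F_t(\theta)\notin B_Q)\le e^{-c(\log N)^{3/2}}$. Integrating over $\theta$ gives $\E(\Pi_t^--\nu_t(A))_+\le e^{-c(\log N)^{3/2}}$. Finally $\tv(t)\ge\nu_t(A)-U(A)$.
\end{proof}

\section{Upper bound on the separation distance}

By \eqref{minor}, the density of $\nu_t$ is bounded below outside a very small set. We remove this set by squaring its measure $O(\log N)$ times, at a cost of $O(N)$ steps each time. Repeated squaring is the device of Babai and Erd\H os \cite{BE} for finite groups. Here it has to be run at all scales at once, because we have no continuous lower bound for the density.

We first need a crude density bound, in the spirit of Regime 2 of \cite{Jiang}. Sharper character estimates are in \cite{HJ,AGKL}.

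\begin{lemma}\label{density}
Let $0<x<1$. If at least $4N$ coordinates of $\phi\in\T^t$ are at distance more than $x$ from $0$, then the law of $F_t(\phi)$ under $\PP$ has density at most $(C/x)^{5N^2}$.
\end{lemma}
\begin{proof}
Put $l_j=|\lambda_j|+N/2-j$. Let $\psi_l(\theta)$ be $\cos l\theta$ for even $N$, and $\sin(l\theta)/(2l\sin(\theta/2))$ for odd $N$. Then $|\psi_{l_j}|\le1$ and
\begin{align}\label{ros}
r_\lambda(\theta)=\frac{(N-2)!}{(2\sin(\theta/2))^{2n-2}}\sum_{j=1}^n\frac{\psi_{l_j}(\theta)}{\prod_{i\ne j}(l_i^2-l_j^2)}.
\end{align}
This is Rosenthal's formula \cite{Rosenthal}, and it has the same derivation in both parities. With $y_k=\sin^2(\theta_k/2)$, Weyl's formula gives the character at angles $(\theta_1,\ldots,\theta_{n-1},0)$ as a constant times $\det(\psi_{l_j}(\theta_k))/\prod_{i<k}(y_i-y_k)$. The coefficient of $y^k$ in $\psi_l$ is a polynomial of degree $k$ in $l^2$. So as $\theta_2,\ldots,\theta_{n-1}\to0$, the last $n-1$ rows may be replaced by $(l_j^{2k})_j$ for $0\le k\le n-2$. Expanding along the first row and normalizing at $\theta=0$ gives \eqref{ros}.

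Fix $j$, and put $z_i=1+|l_i^2-l_j^2|/N^2$ and $Z=\prod_iz_i$. By Weyl's dimension formula, $d_\lambda$ is the product $\prod_{i<k}(l_i^2-l_k^2)$, times $\prod_il_i$ if $N$ is odd, divided by the value of the same expression at $\lambda=0$. For every $\lambda$ we have
\begin{align*}
(i-k)^2\le|l_i^2-l_k^2|\le N^2z_iz_k,\qquad l_i+l_j\le N^2z_i\quad(i\ne j).
\end{align*}
Also $\prod_{i<k}N/(k-i)=\prod_{k<n}N^k/k!\le e^{Nn}$. Hence
\begin{align*}
d_\lambda\le e^{2Nn}Z^{n-1}(2N^2)^nZ^2\le e^{CN^2}Z^N .
\end{align*}
On the other hand $\prod_{i\ne j}(1+N^2/(i-j)^2)\le e^{2\pi N}$, so
\begin{align*}
Z\le e^{2\pi N}N^{2-2n}\prod_{i\ne j}|l_i^2-l_j^2|.
\end{align*}
Since $(N-2)!\le N^{2n-1}$, substituting into \eqref{ros} gives $|r_\lambda(\theta)|\le(C/|\theta|)^Nd_\lambda^{-1/N}$ for $0<|\theta|\le\pi$.

The density is therefore at most $\sum_\lambda d_\lambda^2\prod_i|r_\lambda(\phi_i)|\le(C/x)^{4N^2}\sum_\lambda d_\lambda^{-2}$. Keeping only the simple roots in the dimension formula gives $d_\lambda\ge\prod_i(a_i+1)$, where the $a_i$ are the coordinates of $\lambda$ in the fundamental weights. So the last sum is at most $(\pi^2/6)^n$.
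\end{proof}

Let $H_\tau$ be the heat kernel, the central probability measure with $\hat H_\tau(\lambda)=e^{-\tau\Omega_\lambda}I$. The Ricci curvature is nonnegative, so $H_\tau*f$ is Lipschitz with constant $(2\tau)^{-1/2}\|f\|_\infty$ \cite[Section 4.7]{BGL}. We write $(f*\omega)(g)=\int f(gy^{-1})\,d\omega(y)$.

\begin{lemma}\label{holes}
Suppose $s>0$. If $B$ is a fixed Borel set with $U(B)\le(\log N)^{-D/2}$ and $T\ge CN\log N$, then $\E\|1_B*\nu_T\|_{L^\infty(U)}\le e^{-cN}$.
\end{lemma}
\begin{proof}
\emph{Step 1: stages.} Some $\Delta_k$ is positive on a set of positive measure. So there are $\alpha>0$ and a set $E\subset\T^k$ with $a=\xi^k(E)>0$ on which $\xi^k(Q_\ell(\theta))\le b^{-\alpha\ell}$ for all $\ell$ beyond a fixed level. It follows that
\begin{align*}
\xi^k\{\theta\in E:|\theta-\phi|_\infty\le x\}\le C_0x^\alpha\qquad\text{for all }\phi\text{ and }x>0 .
\end{align*}
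A \emph{stage} consists of $M=\lceil(8+4/\alpha)N/a\rceil$ blocks of $k$ steps. Let $\zeta$ be $\xi^{kM}$ restricted to the event that at least $aM/2$ blocks lie in $E$. Its mass is at least $1-e^{-cN}$. Let $\omega_0,\omega_1,\ldots$ be the images of $\zeta$ obtained from the planes of successive stages. They are iid.

Call $\theta,\phi\in\T^{kM}$ \emph{$x$-close} if fewer than $4N$ of their coordinates differ by more than $x$. For such a pair, with $\theta$ in the event above, at least $2N/\alpha$ blocks of $\theta$ lie in $E$ and within $x$ of the corresponding block of $\phi$. Hence, for a small enough constant $x_0<1/\pi$,
\begin{align}\label{close}
\zeta\otimes\zeta\{x\text{-close pairs}\}\le2^M(C_0x^\alpha)^{2N/\alpha}\le x^N\qquad(0<x\le x_0).
\end{align}
We also take $x_0$ so small that the bound of Lemma \ref{density} is at most $x^{-10N^2}$ for $x\le x_0$.

\emph{Step 2: the first stage damps high frequencies.} By \eqref{close} and \eqref{rb},
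\begin{align*}
\cE_\lambda(\zeta)\le x^N+(\pi p_\lambda(0)/x)^{4N}\qquad(0<x\le x_0).
\end{align*}
Take $x=p_\lambda(0)^{1/2}$ if this is at most $x_0$, and otherwise use $\cE_\lambda(\zeta)\le1$. In either case Lemma \ref{pzero} gives $\cE_\lambda(\zeta)\le Cp_\lambda(0)^2\le CD/\Omega_\lambda$ for $\lambda\ne0$.

Decompose $1_B=\sum_{\ell\ge0}f_\ell$ in $L^2$, where $f_0=H_1*1_B$ and $f_\ell=(H_{4^{-\ell}}-H_{4^{1-\ell}})*1_B$. Each $f_\ell$ is bounded by $1$ in absolute value and is $2^{\ell+1}$-Lipschitz. Convolution with the $\omega_j$ preserves both properties. Since $(e^{-y}-e^{-4y})^2\le3y$, Plancherel's theorem and Lemma \ref{two} give
\begin{align}\label{damp}
\E\|f_\ell*\omega_0\|_2^2\le CD\,4^{-\ell}U(B).
\end{align}

\emph{Step 3: each further stage squares the exceptional measure.} Fix $\ell$, and put
\begin{align*}
\epsilon=x_0^{N/3}(\ell+1)^{-2},\qquad x=\epsilon^{3/N},\qquad A_j=\{|f_\ell*\omega_0*\cdots*\omega_j|>(j+1)\epsilon\}.
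\end{align*}
Condition on stages $0,\ldots,j$, and let $F$ be the product map of stage $j+1$. If $g\in A_{j+1}$, then $\zeta\{\theta:gF(\theta)^{-1}\in A_j\}>\epsilon$. By \eqref{close}, the pairs of such $\theta$ that are not $x$-close have measure at least $\epsilon^2-\epsilon^3\ge\epsilon^2/2$. Integrate over $g$ and substitute $y=gF(\theta)^{-1}$:
\begin{align*}
\frac{\epsilon^2}2U(A_{j+1})\le\iint_{\text{not $x$-close}}\int1_{A_j}(y)\,1_{A_j}\big(yF(\theta)F(\phi)^{-1}\big)\,dU(y)\,d\zeta(\theta)\,d\zeta(\phi).
\end{align*}
By Lemmas \ref{two} and \ref{density}, the right side has conditional expectation at most $\epsilon^{-30N}U(A_j)^2$. Put $\Gamma=\epsilon^{-32N}$. By Markov's inequality, except with probability $\epsilon$,
\begin{align*}
\Gamma U(A_{j+1})\le(\Gamma U(A_j))^2 .
\end{align*}
Likewise \eqref{damp} shows that, except with probability $\epsilon$,
\begin{align*}
\Gamma U(A_0)\le CD\,\epsilon^{-33N}4^{-\ell}(\log N)^{-D/2}\le2^{-\ell-1}.
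\end{align*}
The last inequality holds for all $\ell$ once $N$ is large, because $\epsilon^{-33N}2^{-\ell}\le e^{CN^2}$.

\emph{Step 4: conclusion.} Let $J=\lceil4\log_2N\rceil$. Except with probability $(J+1)\epsilon$, we have $U(A_J)\le2^{-(\ell+1)N^4}$. If $|f_\ell*\omega_0*\cdots*\omega_J|$ exceeded $(J+2)\epsilon$ anywhere, then $A_J$ would contain a ball of radius $\epsilon2^{-\ell-1}$. By \eqref{ball} such a ball has measure at least $2^{-C(\ell+1)N^3}$, a contradiction.

Summing the bounds and the failure probabilities over $\ell$, we get
\begin{align*}
\E\|1_B*\omega_0*\cdots*\omega_J\|_\infty\le4(J+2)x_0^{N/3}.
\end{align*}
For $T=kM(J+1)$, the difference $\nu_T-\omega_0*\cdots*\omega_J$ is a positive measure of mass at most $(J+1)e^{-cN}$. This proves the lemma for that $T$, and further steps do not increase the norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}(iii)]
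In \eqref{minor} let $B=\{|g_2|>e^{-N}\}$. By \eqref{gg} and Markov's inequality, $U(B)\le(\log N)^{-D/2}$ except with probability $e^{-cN}$. Moreover
\begin{align*}
\nu_t\ge\big(1-\Pi_t^+-\|g_1\|_\infty-e^{-N}\big)_+(1-1_B)\,U .
\end{align*}
Write $\nu_{t+T}=\nu_t*\nu_T'$, where $\nu'_T$ is a copy of $\nu_T$ independent of the first $t$ planes. Then
\begin{align*}
\sep(t+T)\le\Pi_t^++\|g_1\|_\infty+e^{-N}+\|1_B*\nu'_T\|_\infty .
\end{align*}
Apply Lemma \ref{holes} conditionally on the first $t$ planes.
\end{proof}

\section{Location and shape of the cutoff}

\begin{proof}[Proof of Theorem \ref{main}]
If $s=0$, then every $\Delta_t$ vanishes almost everywhere. If $s>0$, then $\Delta_t/t\to s$. So both lower bounds follow from Lemma \ref{singular}.

For the upper bound let $t=\lceil(1+\epsilon/2)D/s\rceil$. By Theorem \ref{compare}(iii), it suffices to show that $\Pi_t^+\to0$. Choose $s'<s$ with $s'(1+\epsilon/2)>s$. By monotone convergence there are $k$ and $L$ such that
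\begin{align*}
\inf_{\ell\ge L}\frac{-\log_b\xi^k(Q_\ell(\theta))}\ell
\end{align*}
has mean greater than $ks'$. Apply the law of large numbers to blocks of $k$ angles. Outside a set of $\xi^t$-measure $o(1)$, we get for all $\ell\ge L$ simultaneously
\begin{align*}
\xi^t(Q_\ell(\theta))\le b^{-\ell s't}\le b^{-\ell(D+3)}\le\ell^{-2}b^{-\ell D}.
\end{align*}
For $\ell<L$, the threshold in the definition of $\Pi_t^+$ exceeds $1$ when $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{digits}(b)--(d)]
Under $\xi^t$, the quantity $-\log\xi^t(Q_\ell(\theta))$ is a sum of $t\ell$ independent copies of the bounded variable $-\log q(a)$. So $s=h/\log b$ and $\Delta_t=ts$ almost everywhere. Lemma \ref{singular} then gives $\tv(t)=1$ for $t<D/s$.

Now write $t=D/s+u$ with $u>0$ bounded. The process
\begin{align*}
W_\ell=\log\xi^t(Q_\ell(\theta))+\ell D\log b
\end{align*}
is a random walk whose increments have mean $-uh$, variance $tv$, and size at most $Ct$.

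If $v=0$, then $W_\ell=-uh\ell$. For $u\ge N^{-D/5}$ we get $\ell^2e^{W_\ell}\le(uh)^{-2}\le(\sqrt N/\log N)^D$, so $\Pi_t^+=0$. Theorem \ref{compare}(i) and monotonicity in $t$ give (b).

If $v>0$, we have a gambler's ruin problem. Let $\Psi$ be the cumulant generating function of $\log q(a)+h$, so that $\Psi(\beta)\sim v\beta^2/2$ as $\beta\to0$. The equation $t\Psi(\beta)=\beta uh$ has a positive root $\beta\sim2uh/(tv)$. The martingale $e^{\beta W_\ell}$ tends to $0$, so optional stopping gives, for $y>0$,
\begin{align*}
e^{-\beta(y+Ct)}\le\xi^t\{\sup_\ell W_\ell>y\}\le e^{-\beta y}.
\end{align*}
For $y\sim\frac12D\log N$, both bounds are $N^{-(sh/v+o(1))u}$. Taking $y=D\log(\sqrt N\log N)$ evaluates $\Pi_t^-$. For $\Pi_t^+$ we use $2\log\ell\le\ell/N+2\log(2N)$, which gives
\begin{align*}
\Pi_t^+\le\xi^t\Big\{\sup_\ell(W_\ell+\ell/N)>D\log(\sqrt N/\log N)-2\log(2N)\Big\}.
\end{align*}
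This replaces $uh$ by $uh-1/N\sim uh$, so the same upper bound holds. The errors in Theorem \ref{compare}(i) and (ii) are smaller than any power of $N$, while $1\le u\log N\le K\log N$. This proves (c).

For (d), take $u\in[1,2]$. We have shown that $\Pi_t^+\to0$ in both cases, so Theorem \ref{compare}(iii) applies. If $\sep(t)<1$, then the compact set $F_t((\supp\xi)^t)$ has full Haar measure, so it is the whole group.
\end{proof}

It remains to treat uniform angles at exactly $t=D$. There the bound \eqref{high} is the same small number at every level, so it cannot be summed. We cut off the finest levels by integrating by parts, as in Malliavin calculus. Ideas of this kind are applied to Kac's walk in \cite{PS}.

\begin{proof}[Proof of Theorem \ref{digits}(a)]
Let $\tau=e^{-N^4}$. By \eqref{cas}, $\Omega_\lambda\ge4^\ell$ on $\Lambda_\ell$, and $\sum_{\ell\ge1}e^{-2\tau4^\ell}\le CN^4$. So \eqref{low} and \eqref{high}, with $\eta=\xi^D$, give
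\begin{align}\label{smooth}
\E\|H_\tau*\nu_D-U\|_1\le e^{-cN}+\big(CN^4(C/\sqrt N)^D\big)^{1/2}\le e^{-cN},
\end{align}
where $\|\cdot\|_1$ is the total mass of the absolute value. We now compare $\nu_D$ with $H_\tau*\nu_D$.

Write $F=F_D$. Then $\partial_iF=Y_iF$, where $Y_i=F_{i-1}R_i'(0)F_{i-1}^{-1}$ is a unit vector in $\mathfrak{so}(N)$. The derivative $\partial_kY_i$ is $[Y_k,Y_i]$ for $k<i$ and $0$ otherwise, so it has norm at most $2$. Let $P=\det(Y_1,\ldots,Y_D)$ in an orthonormal basis. Given a unit vector $Y$, let $P_i$ be the same determinant with $Y_i$ replaced by $Y$. Cramer's rule says $PY=\sum_iP_iY_i$. By Hadamard's inequality, $|P|,|P_i|\le1$, and their first partial derivatives are bounded by $2D$.

Put $\epsilon=e^{-N^3}$ and $\chi=P^2/(P^2+\epsilon^2)$, and let $\nu'$ be the image of $\chi\,\xi^D$ under $F$. For smooth $f$ let $Yf(g)=\frac d{dx}f(e^{xY}g)|_{x=0}$. Integration by parts on $\T^D$ gives
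\begin{align*}
\Big|\int Yf\,d\nu'\Big|=\Big|\sum_i\int(f\circ F)\;\partial_i\Big(\frac{PP_i}{P^2+\epsilon^2}\Big)\,d\xi^D\Big|\le3D^2\epsilon^{-2}\|f\|_\infty .
\end{align*}
Integrating along a geodesic gives $\|\delta_g*\nu'-\nu'\|_1\le3D^2\epsilon^{-2}\dist(g,I)$. Also $\int\Tr(I-g)\,dH_\tau=N(1-e^{-\tau(N-1)})\le N^2\tau$. With \eqref{dist} we obtain
\begin{align}\label{unsmooth}
\|H_\tau*\nu_D-\nu_D\|_1\le2\int(1-\chi)\,d\xi^D+5D^2N\epsilon^{-2}\sqrt\tau .
\end{align}
The last term is less than $e^{-N}$. Since $1-\chi\le\epsilon+1_{\{P^2\le\epsilon\}}$, it remains to bound $\PP(P^2\le\epsilon)$ for fixed $\theta$.

Given $O_1,\ldots,O_{i-1}$, we have $Y_i=w'w^T-ww'^T$ for a uniform orthonormal pair $(w,w')$. Choose a unit vector $A\in\mathfrak{so}(N)$ orthogonal to $Y_1,\ldots,Y_{i-1}$. The distance $\sigma_i$ from $Y_i$ to their span is at least $|\langle Y_i,A\rangle|=|w'^TAw|$. The operator norm of $A$ is at least $N^{-1/2}$, so $|Aw|\ge N^{-1/2}|w\cdot w_0|$ for a unit vector $w_0$ depending only on $A$. Given $w$, the vector $w'$ is uniform on the unit sphere of $w^\perp$, and $Aw\in w^\perp$. On either sphere a coordinate has density at most $\sqrt N$. Hence $\PP(\sigma_i\le x^2/\sqrt N)\le4x\sqrt N$, and so $\PP(\sigma_i\le y)\le4N\sqrt y$. As $|P|=\prod_i\sigma_i$,
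\begin{align*}
\PP(P^2\le\epsilon)\le4DN\epsilon^{1/(4D)}\le4DNe^{-N/2}.
\end{align*}
Together with \eqref{smooth} and \eqref{unsmooth}, this proves (a).
\end{proof}

Thus the frozen walk has cutoff at $D/s$ for every fixed angle law with $s>0$, while the window depends on the law. It can be a single step, as above, or of order $N$. For the latter, take $\xi$ to be an equal mixture of $\delta_0$ and the uniform law. Conditioning on which angles vanish, Theorem \ref{digits}(a) and Lemma \ref{singular} show that $\E\tv(t)$ is within $e^{-cN}$ of the probability that a $\mathrm{Binomial}(t,1/2)$ variable is less than $D$. We have not determined whether the term $CN\log N$ in Theorem \ref{digits}(d) is needed. In particular, we do not know whether $F_D:\T^D\to SO(N)$ is already onto with high probability.

\section{Acknowledgement}
The question was prompted by \cite{Jiang}. The description of the Fourier coefficients of $r_\lambda$ by cascades, and their monotonicity, are taken from that paper, which credits Hough for help with the link to restriction of representations.

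\end{document}
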